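# The price of no performance loss: optimal ridge shifts for ternary and few-level random features

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary random features were introduced to reproduce a kernel matrix $K$ up to a shift $\lambda I$, for Gaussian mixture data whose number $n$ and dimension $p$ are comparable. We determine how large this shift must be beyond that regime. For every kernel matrix with unit diagonal and $\|K\|\le N$, whatever its size, $K+\lambda I$ is *exactly* a ternary kernel for $\lambda=\sqrt{(2/\pi)\ln N}-1+o(1)$. This is optimal up to the additive $o(1)$, even if the features are chosen after seeing the data and any error of operator norm $\lambda$ is accepted. We also solve the problem for every larger alphabet. With $2k$ levels the optimal shift is asymptotic to the $k$-fold iterated logarithm $L_k$ of $N$, and with $2k+1$ levels to $\sqrt{2L_k/\pi}$. Hence $2\ln^*N+O(1)$ levels are necessary and sufficient for a prescribed shift. For isotropic data with $n\approx p^\alpha$ and $\ell<\alpha<\ell+1$, we identify the limiting optimal ternary shift for the hardest activation. It is about $0.235$ for $\ell\le2$ and grows like $2\sqrt{\ell/\pi}$.

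## 1 Introduction

Random features represent data $x_1,\dots,x_n\in\mathbb R^p$ through the kernel matrix
$$K_\sigma=\big\{\mathbb E_w[\sigma(w^{\mathsf T}x_i)\,\sigma(w^{\mathsf T}x_j)]\big\}_{i,j=1}^n. \tag{1}$$
To reduce their footprint, Tiomoko Ali, Liao and Couillet (2022) proposed features with values in $\{-1,0,1\}$. For Gaussian mixture data with $n\asymp p$, their Corollary 1 tunes two thresholds so that the ternary kernel $K^{ter}$ satisfies
$$\big\|P(K^{ter}-K_\sigma)P-\lambda P\big\|\to0,\qquad P=I-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}, \tag{2}$$
for some real $\lambda$.

The shift $\lambda$ is what remains of the quantization error. It leaves eigenvectors unchanged, but it acts as a ridge penalty that the user did not choose, and it adds noise to every stored feature. It is therefore natural to ask: *can ternary features reproduce every kernel on every dataset up to a shift, and how small can that shift be?*

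In this article we answer this question with sharp constants. We optimize over all features with a given number of values, so our lower bounds apply to every choice of weights, thresholds and training procedure.

### 1.1 Contributions

1. For arbitrary data, we find the optimal worst-case shift for every number $q$ of levels (Theorem 1 and Table 1). It depends on a bound for $\|K\|$ and not on $n$. It is attained by drawing projections from a data-dependent log-concave law.
2. We deduce the number of levels needed for a prescribed shift (Corollary 1). We also show that the ReLU kernel already forces a ternary error of order $\sqrt{\ln n}$ (Corollary 2).
3. For isotropic data and every non-integer sample exponent $\alpha>1$, we reduce the problem exactly to a one-dimensional extremal problem. We solve that problem for $\alpha<3$, and asymptotically as $\alpha\to\infty$ (Theorem 2).

| Levels | 2 | **3** | 4 | 5 | 6 |
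|---|---|---|---|---|---|
| Shift | $\ln N$ | $\sqrt{\frac2\pi\ln N}$ | $\ln\ln N$ | $\sqrt{\frac2\pi\ln\ln N}$ | $\ln\ln\ln N$ |

*Table 1: Optimal shift over unit-diagonal kernel matrices with $\|K\|\le N$, up to a factor $1+o(1)$.*

### 1.2 Related work

**Quantized kernels and features.** Liao and Couillet (2019) and Liao et al. (2021) studied discrete kernel functions and their thresholds for $n\asymp p$. Tiomoko Ali et al. (2022) carried this approach to features. Our question comes from their work, but our proofs do not use their results. Zhang et al. (2019) showed that stochastic rounding of Fourier features adds a bounded diagonal matrix to the kernel. This requires bounded features and does not cover linear or ReLU activations.

**Two-level representations.** The binary problem is dual to the Grothendieck inequality on the complete graph. Gaussian truncation gives a shift $O(\ln n)$ (Nemirovski et al., 1999; Kashin and Szarek, 2003; Charikar and Wirth, 2004). Alon et al. (2006) proved that this order is optimal; see arXiv:2612.07169 for recent work on the leading constant. We borrow two devices from this literature: absorbing a small remainder into the unknown optimal constant, and repeating the points of a spherical configuration. We include $q=2$ for comparison. Our contribution is the solution for $q\ge3$ and the sharp dependence on $\|K\|$.

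**Unbiased quantizers.** Unbiased ternary rounding is used for gradients by Wen et al. (2017). Quantization ranges that grow as a tower of exponentials are due to Mayekar and Tyagi (2019), and our alphabets follow their idea. These works quantize a given vector. Here only a Gram matrix is given, and a lower bound must cover all its approximate factorizations.

**Polynomial sample sizes.** Theorem 2 uses the analysis of spherical kernel matrices by Ghorbani et al. (2021).

### 1.3 Notations and organization of the article

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\xi$ for a standard Gaussian variable. Scalar functions act entrywise. The letter $C$ denotes absolute constants. We set $L_0=N$ and $L_j=\ln L_{j-1}$, and $\ln^*N$ is the least $j$ with $L_j\le1$.

Section 2 defines the problem, Section 3 states the results, and Section 4 gives examples. The proofs are in the appendix.

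## 2 System settings

A feature is identified with the vector $z\in\mathbb R^n$ of its values on the data.

**Definition 1 (Few-level kernels).** Let $\mathcal G_q$ be the cone of finite sums $\sum_tz_tz_t^{\mathsf T}$ in which the entries of each $z_t$ lie in a set $A_t$ of at most $q$ reals. Let $\mathcal S_q\subset\mathcal G_q$ be the subcone obtained by requiring $A_t=-A_t$.

Thus $\mathcal S_3$ consists of the *ternary kernels* $a^2\,\mathbb E[\zeta\zeta^{\mathsf T}]$, where $\zeta\in\{-1,0,1\}^n$ is random and $a$ is one global scale. The cones $\mathcal S_q$ are closed, being generated by compact sets of trace-one matrices.

We measure the cost of quantization by
$$\lambda_q(K)=\min\{\lambda\ge0:K+\lambda I\in\mathcal S_q\},\qquad \Delta_q(K)=\inf_{G\in\mathcal G_q}\|P(G-K)P\|.$$
The first asks for an exact identity. The second permits centering, arbitrary alphabets and an error of any shape. Clearly $\Delta_q\le\lambda_q$, and we will bound $\lambda_q$ from above and $\Delta_q$ from below. We also write
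$$\Delta^{ter}(K)=\inf_{G\in\mathcal S_3}\|P(G-K)P\|.$$

**Assumption 1 (Arbitrary data).** The matrix $K\succeq0$ has unit diagonal and $\|K\|\le N$.

One may always take $N=n$.

**Assumption 2 (Isotropic data).** The $x_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. As $p\to\infty$, $\ln n/\ln p\to\alpha\in(\ell,\ell+1)$ for a fixed integer $\ell\ge1$.

**Remark 1 (Unequal diagonals).** Suppose that $K\succeq0$ has diagonal at most one. Raising the diagonal to one gives a matrix $K'$ with $\|K'\|\le\|K\|+1$. For $q\ge3$, the cone $\mathcal S_q$ contains all nonnegative diagonal matrices, so $\lambda_q(K)\le\lambda_q(K')+1$.

## 3 Main results

For $k\ge1$, set $\Psi_{2k}(N)=L_k$ and $\Psi_{2k+1}(N)=\sqrt{2L_k/\pi}$.

**Theorem 1 (Optimal shift).** *There are absolute constants $C,C_0$ with the following property. Let $q\ge2$ and $k=\lfloor q/2\rfloor$, and suppose that $L_k\ge C_0$.*

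*(i) Every $K$ satisfying Assumption 1, of any size, obeys*
$$1+\lambda_q(K)\le\Big(1+C\,\frac{\ln L_k}{L_k}\Big)\Psi_q(N).$$

*(ii) There are at most $N$ unit vectors whose linear kernel $R=\{x_i^{\mathsf T}x_j\}$ obeys*
$$1+\Delta_q(R)\ge\Big(1-C\,\frac{\ln L_k}{L_k}\Big)\Psi_q(N).$$

The matrix $R$ satisfies Assumption 1. For $q=3$ we obtain
$$\sup_K\lambda_3(K)=\sqrt{\tfrac2\pi\ln N}-1+o(1),$$
and the same formula holds for $\Delta_3$ and $\Delta^{ter}$. By Remark 1, ternary features satisfying (2) with *zero* error and bounded $\lambda$ exist whenever $\|PK_\sigma P\|$ is bounded. No model for the data is needed.

**Corollary 1 (Number of levels).** *Fix $\lambda>0$. The least $q$ such that $\lambda_q(K)\le\lambda$ for all $K$ satisfying Assumption 1 is $2\ln^*N+O_\lambda(1)$. The same holds with $\Delta_q$ in place of $\lambda_q$.*

The obstruction also affects common nonlinear activations.

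**Corollary 2 (ReLU-type kernels).** *Suppose that $\mathbb E[ww^{\mathsf T}]=I$, that (1) is finite, and that $\sigma(t)-\sigma(-t)=t$, as for ReLU, softplus and GELU. On some dataset of at most $n$ unit vectors,*
$$\Delta^{ter}(K_\sigma)\ge\sqrt{\frac{\ln n}{8\pi}}-\frac12-o(1).$$

Isotropic data are easier than the worst case. Let $\mathcal A_\ell$ be the set of bounded measurable $f$ such that $f(\xi)-\mathbb Ef(\xi)-\xi$ is orthogonal to all polynomials in $\xi$ of degree at most $\ell$. In terms of generalized Gaussian moments, this means $\mathbb Ef'(\xi)=1$ and $\mathbb Ef^{(j)}(\xi)=0$ for $2\le j\le\ell$. Define
$$J(f)=\|f\|_\infty\,\mathbb E|f(\xi)|-(\mathbb Ef(\xi))^2,\qquad \Lambda_\ell=\inf_{f\in\mathcal A_\ell}J(f)-1. \tag{3}$$
Here $J(f)$ is the variance of $f(\xi)$ after unbiased rounding to $\{0,\pm\|f\|_\infty\}$.

**Theorem 2 (Polynomial sample sizes).** *Let Assumption 2 hold, and take $w\sim\mathcal N(0,I_p)$ in (1).*

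*(i) For every $\sigma$ with $\operatorname{Var}\sigma(\xi)=1$, there are ternary kernels $K^{ter}\in\mathcal S_3$ for which (2) holds in probability with $\lambda=\Lambda_\ell$.*

*(ii) For $\sigma(t)=t$, we have $\Delta^{ter}(K_\sigma)\to\Lambda_\ell$ in probability.*

*(iii) We have $\Lambda_1=\Lambda_2=D_3/(1-D_3)$, where $D_3\approx0.1902$ is the least mean squared error of a three-level quantizer of $\xi$. As $\ell\to\infty$, $\Lambda_\ell\sim2\sqrt{\ell/\pi}$.*

So the linear kernel is the hardest one at every such exponent. A bounded shift suffices for each fixed $\alpha$, but no single bound works for all $\alpha$.

The main step behind Theorem 1(i) is given in Algorithm 1 for $q=3$. Set $M=\sqrt{L_1+4\ln L_1}$, and let $r$ be the odd $C^1$ function with
$$r'(t)=\min\Big\{1,\ \tfrac M2\big(|t|-M+\tfrac1M\big)_+\Big\}.$$
Then $t-r(t)$ is a smooth clipping, with $|t-r(t)|\le\min(|t|,M)$.

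> **Algorithm 1: Tilted ternary features**
>
> **Input:** a factorization $K=V^{\mathsf T}V$ with unit columns $v_i$, and $N\ge\|K\|$.
>
> 1. Draw $w$ with density proportional to $e^{-U(w)}$, where
> $$U(w)=\frac{\|w\|^2}2+\frac1{\sqrt N}\sum_{i=1}^n\int_0^{v_i^{\mathsf T}w}r(t)\,dt.$$
> 2. Set $g=V^{\mathsf T}w$ and $y=g-r(g)$.
> 3. Draw independent thresholds $s_i$, uniform on $[0,M]$.
>
> **Output:** $z_i=M\operatorname{sign}(y_i)\,\mathbf 1_{|y_i|>s_i}$.

The penalty in $U$ controls the covariance of the clipping errors. Its strength $N^{-1/2}$ is small enough to leave the covariance of $w$ almost unchanged. Exactness is obtained by adding further ternary features of relative weight $O(1/\ln N)$ and equalizing the diagonal.

**Computational and storage complexity.** Each feature value takes $\lceil\log_2q\rceil$ bits, so a prescribed shift costs $\log_2\ln^*N+O_\lambda(1)$ bits per value. Step 1 samples a strongly log-concave law with condition number at most $1+\sqrt N$. Our projections are real-valued, so the saving is in storage and not in multiplications. Like (2), the results concern expected kernels on a given dataset.

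## 4 Examples

These examples are analytic; we ran no simulations.

**Clustering and regression.** Let $K$ cover both training and test points, and let $G=K+\lambda I\in\mathcal S_q$. Then $G$ and $K$ have the same eigenvectors and the same train–test block. For $\gamma>\lambda$, ridge regression with $G$ and penalty $\gamma-\lambda$ gives exactly the test predictions of $K$ with penalty $\gamma$.

**Two thresholds.** Let $f_s(t)=\operatorname{sign}(t)\mathbf 1_{|t|>s}/(2\varphi(s))$, where $\varphi$ is the Gaussian density. This is a rescaled activation of Tiomoko Ali et al. (2022). It belongs to $\mathcal A_2$, and
$$J(f_s)=\frac{\mathbb P(|\xi|>s)}{4\varphi(s)^2},\qquad \mathbb Ef_s'''(\xi)=s^2-1.$$
The threshold $s\approx0.612$ attains $\Lambda_1=\Lambda_2\approx0.235$. For the linear kernel and $\ell\le2$, this activation on spherical random projections is therefore asymptotically optimal among *all* ternary features. The threshold $s=1$ gives an element of $\mathcal A_4$, so $\Lambda_3\le\Lambda_4<0.36$.

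## 5 Conclusion

Every kernel matrix becomes ternary after a shift. The optimal shift is asymptotic to $\sqrt{(2/\pi)\ln N}$ in the worst case, and the gain over the binary order $\ln N$ comes from the zero level. Each further pair of levels replaces $N$ by $\ln N$. On isotropic data, the sample exponent determines the cost. We leave open whether the same constants can be attained with ternary projections, and what the optimal shift is at integer exponents.

## References

- N. Alon, K. Makarychev, Y. Makarychev, A. Naor. Quadratic forms on graphs. *Invent. Math.* 163, 2006.
- M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.* 47, 1993.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
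- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- B. Kashin, S. Szarek. On the Gram matrices of systems of uniformly bounded functions. *Proc. Steklov Inst. Math.* 243, 2003.
- J. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inf. Theory* 29, 1983.
- Z. Liao, R. Couillet. Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv:1909.06788, 2019.
- Z. Liao, R. Couillet, M. Mahoney. Sparse quantized spectral clustering. *ICLR*, 2021.
- J. Max. Quantizing for minimum distortion. *IRE Trans. Inf. Theory* 6, 1960.
- P. Mayekar, H. Tyagi. RATQ: a universal fixed-length quantizer for stochastic optimization. arXiv:1908.08200, 2019.
- H. Mhaskar, E. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1, 1985.
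- A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86, 1999.
- *Quantitative bounds for graph Grothendieck constants.* arXiv:2612.07169, 2026.
- H. Tiomoko Ali, Z. Liao, R. Couillet. Random matrices in service of ML footprint: ternary random features with no performance loss. *ICLR*, 2022; arXiv:2110.01899.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- W. Wen et al. TernGrad: ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.
- J. Zhang, A. May, T. Dao, C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. *AISTATS*, 2019.

## A Appendix

Section A.1 collects tools. Sections A.2 and A.3 prove Theorem 1, Section A.4 proves the corollaries, and Section A.5 proves Theorem 2.

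### A.1 Auxiliary results and proofs

We use the following published results.

**(T1)** Marginals of log-concave functions are log-concave (Prékopa's theorem). If $w$ has density proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then
$$\operatorname{Var}F(w)\le\mathbb E[\nabla F^{\mathsf T}(\nabla^2U)^{-1}\nabla F]$$
for square-integrable $F\in C^1$. See Brascamp and Lieb (1976) for both.

**(T2)** Consider a class of sets with shatter function $S$, and the empirical measure $\nu_m$ of $m$ independent samples from $\nu$. With probability at least $1-4S(2m)e^{-m\varepsilon^2/4}$, every set $A$ in the class satisfies $\nu_m(A)\ge\nu(A)-\varepsilon\sqrt{\nu(A)}$ (Anthony and Shawe-Taylor, 1993). For the sets $\{x\in\mathbb R^p:v^{\mathsf T}x\in\mathcal I\}$, with $\mathcal I$ an interval, Sauer's lemma gives $S(m)\le(m+1)^{2p+2}$.

**(T3)** If $Y_1,\dots,Y_n\in\mathbb R^D$ are i.i.d. with $\mathbb EY_iY_i^{\mathsf T}=I$ and $\|Y_i\|^2=D$, then for $0<\varepsilon<1$,
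$$\mathbb P\Big(\Big\|\tfrac1n\sum_iY_iY_i^{\mathsf T}-I\Big\|>\varepsilon\Big)\le2De^{-n\varepsilon^2/(3D)}$$
(Tropp, 2012, Theorem 1.1).

**(T4)** Let $Q_j$ be the Gegenbauer polynomials of the sphere, with $Q_j(1)=1$, and let $R=\{x_i^{\mathsf T}x_{i'}\}$. Under Assumption 2, $\mathbb E\|Q_j(R)-I\|\to0$ for each fixed $j>\ell$ (Ghorbani et al., 2021, Proposition 3).

Let $\mu_p$ be the law of $v^{\mathsf T}x$, where $\|v\|^2=p$ and $x$ is uniform on the unit sphere. It has variance one and density $c_p(1-t^2/p)_+^{(p-3)/2}$, with $c_p\to(2\pi)^{-1/2}$. This density tends to $\varphi$. For large $p$ it is at most $Ce^{-t^2/4}$, and it is at least $C^{-1}e^{-t^2/2}$ when $t^4\le p$. Writing a Gaussian vector in polar coordinates and applying Jensen's inequality gives $\int|t|\,d\mu_p\ge\sqrt{2/\pi}$.

*Rounding* a vector to a finite alphabet means replacing each entry, independently, by one of its two neighbouring levels so as to preserve its mean. Rounding leaves off-diagonal second moments unchanged.

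Both lower bounds start by extracting a single feature. Write $\|z\|_n^2=\|z\|^2/n$, and let $\Pi_{\mathcal F}$ be the orthogonal projection onto a subspace $\mathcal F$.

**Lemma 1 (One good feature).** *Let $X\in\mathbb R^{p\times n}$ have unit columns, and set $R=X^{\mathsf T}X$. Let $\mathcal E$ be the range of $PX^{\mathsf T}$, let $\mathcal F\supset\mathcal E$ be a subspace, and let $T>0$. Suppose that $G=\sum_tz_tz_t^{\mathsf T}$ satisfies $\|P(G-R)P\|\le\lambda$ and that $\operatorname{tr}PRP>p\lambda$. Then some positive multiple $z$ of some $Pz_t$ has $\Pi_{\mathcal E}z=PX^{\mathsf T}v$ with $\|v\|^2=p$, and $e=(\Pi_{\mathcal F}-\Pi_{\mathcal E})z$ satisfies*
$$\|z\|_n^2+T\|e\|_n^2\le\frac{1+\lambda+T\lambda\dim\mathcal F/n}{(\operatorname{tr}PRP-p\lambda)/n}\,\|\Pi_{\mathcal E}z\|_n^2.$$

*Proof.* The range of $PRP$ is $\mathcal E$, and $\dim\mathcal E\le p$. Taking traces of $PGP$ against three projections gives
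$$\sum_t\|Pz_t\|^2\le n(1+\lambda),\qquad\sum_t\|(\Pi_{\mathcal F}-\Pi_{\mathcal E})Pz_t\|^2\le\lambda\dim\mathcal F,$$
$$\sum_t\|\Pi_{\mathcal E}Pz_t\|^2\ge\operatorname{tr}PRP-p\lambda.$$
The claimed inequality thus holds after summing over $z=Pz_t$. It therefore holds for some $t$ with $\Pi_{\mathcal E}Pz_t\ne0$. Rescale that vector. ∎

### A.2 Proof of Theorem 1(i)

Throughout, $C_0$ is sufficiently large. Put $\eta=1/L_1$, so that $e^{-M^2/2}=\eta^2/\sqrt N$.

**Lemma 2 (Tilting).** *In Algorithm 1, $|y_i|\le M$, each $|y_i|$ is stochastically dominated by $|\xi|$, and*
$$(1-2\eta)K-\eta I\preceq\mathbb E[yy^{\mathsf T}]\preceq(1+\eta)K+2\eta I. \tag{4}$$

*Proof.* The penalty in $U$ is even and convex. Integrating over $v_i^\perp$ and using (T1), we see that $g_i$ has density $\varphi h$ with $h$ even and log-concave. Thus $h$ is nonincreasing in $|t|$, and $|g_i|$ is stochastically dominated by $|\xi|$. Since $|y_i|\le\min(|g_i|,M)$, the first two claims follow.

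Let $D=\operatorname{diag}(r'(g_i))$, so that $\nabla^2U=I+N^{-1/2}VDV^{\mathsf T}$. For $M\ge3$, the bound $\mathbb P(|\xi|>t)\le2\varphi(t)/t$ gives
$$\mathbb ED_{ii}\le\mathbb P(|\xi|>M-1/M)\le e^{-M^2/2}=\eta^2/\sqrt N. \tag{5}$$
As $\|VV^{\mathsf T}\|\le N$, it follows that $\mathbb E\nabla^2U\preceq(1+\eta^2)I$.

For a unit vector $a$, integration by parts gives $\mathbb E[(a^{\mathsf T}w)\partial_aU]=1$ and $\mathbb E(\partial_aU)^2=\mathbb E\partial_a^2U\le1+\eta^2$. By Cauchy–Schwarz, as in the Cramér–Rao bound, $\mathbb E(a^{\mathsf T}w)^2\ge(1+\eta^2)^{-1}$. By (T1) and symmetry, $\mathbb E(a^{\mathsf T}w)^2\le1$. Hence
$$(1-\eta)K\preceq\mathbb E[gg^{\mathsf T}]\preceq K. \tag{6}$$

For $a\in\mathbb R^n$, the function $a^{\mathsf T}r(V^{\mathsf T}w)$ is odd and has gradient $VDa$. For any matrix $Y$ and $\beta>0$, we have $Y^{\mathsf T}(I+\beta YY^{\mathsf T})^{-1}Y\preceq\beta^{-1}I$. Apply this with $Y=VD^{1/2}$ and $\beta=N^{-1/2}$. Then (T1) and (5) give
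$$\mathbb E(a^{\mathsf T}r(g))^2\le\sqrt N\;\mathbb E[a^{\mathsf T}Da]\le\eta^2\|a\|^2. \tag{7}$$
Finally, combine (6) and (7) with
$$(1-\eta)s^2-\eta^{-1}t^2\le(s-t)^2\le(1+\eta)s^2+(1+\eta^{-1})t^2,$$
taking $s=a^{\mathsf T}g$ and $t=a^{\mathsf T}r(g)$. ∎

**Lemma 3 (Exact correction).** *Let $A=-A$ have at most $q$ elements and maximum $M$. Suppose that, for every $K$ satisfying Assumption 1, the rounding $z$ of $y$ to $A$ has $\mathbb Ez_i^2\le\Gamma_0$ for all $i$, where $\Gamma_0\ge1$. Then every such $K$ satisfies $1+\lambda_q(K)\le\Gamma_0/(1-12\eta)$.*

*Proof.* We may raise the diagonal of any $G\in\mathcal S_q$ to any common upper bound and remain in $\mathcal S_q$. For $q\ge3$, add a nonnegative diagonal matrix. For $q=2$, the diagonal is already constant and $I\in\mathcal S_2$.

Fix $n$, and let $\Gamma$ be the supremum of $1+\lambda_q(K)$ over the $n\times n$ matrices satisfying Assumption 1. This is finite. Indeed, for each $i<j$ with $K_{ij}\neq0$, take uniform signs conditioned on $\zeta_i\zeta_j=\operatorname{sign}K_{ij}$. Summing their second-moment matrices with weights $|K_{ij}|$ reproduces $K$ off the diagonal, with diagonal at most $n^2$.

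Given $K$, put $B=(1+\eta)K+2\eta I-\mathbb E[yy^{\mathsf T}]$. By (4),
$$0\preceq\frac B{12\eta}\preceq\frac{K+I}4.$$
The diagonal of $B/(12\eta)$ is at most $1/2$. Raising it to one gives $K'\succeq0$ with $\|K'\|\le(N+1)/4+1\le N$. Thus $K'+(\Gamma-1)I\in\mathcal S_q$, and so
$$\frac{\mathbb E[zz^{\mathsf T}]+12\eta\,\big(K'+(\Gamma-1)I\big)}{1+\eta}\in\mathcal S_q.$$
This matrix equals $K$ off the diagonal, and its diagonal is at most $\Gamma_0+12\eta\Gamma$. Raise the diagonal to that value and take the supremum over $K$. We get $\Gamma\le\Gamma_0+12\eta\Gamma$. ∎

It remains to choose the alphabet. Let $M_j=\sqrt{L_j+4\ln L_j}$ for $1\le j\le k$, so that $M_1=M$. Take $A=\{\pm M_1,\dots,\pm M_k\}$, and add $0$ if $q$ is odd.

The second moment of the rounding of $t$ is $\psi(|t|)$, where $\psi$ is the piecewise linear interpolant of $t^2$ on $A$. Its slope on $[M_{j+1},M_j]$ is at most $2M_j$. Hence, for $0\le t\le M$,
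$$\psi(t)\le\psi(\min(t,M_k))+\sum_{j<k}2M_j\,(t-M_{j+1})_+.$$
We have $M_j\le2\sqrt{L_j}$ and
$$\mathbb E(|\xi|-M_{j+1})_+\le e^{-M_{j+1}^2/2}=L_j^{-1/2}L_{j+1}^{-2}.$$
Stochastic domination and $L_j\ge2L_{j+1}$ now give
$$\mathbb Ez_i^2\le\mathbb E\psi(\min(|y_i|,M_k))+8L_k^{-2}. \tag{8}$$
On $[0,M_k]$, $\psi(t)$ equals $M_k^2$ for even $q$ and $M_kt$ for odd $q$. We may therefore take, respectively,
$$\Gamma_0=M_k^2+8L_k^{-2}\qquad\text{or}\qquad\Gamma_0=\sqrt{2/\pi}\,M_k+8L_k^{-2}.$$
Since $\eta\le1/L_k$, Lemma 3 proves part (i). ∎

### A.3 Proof of Theorem 1(ii)

**The data.** Set $p=\lceil L_1^2\rceil$, $m=\lfloor\sqrt N/2\rfloor$ and $b=\lfloor\sqrt N\rfloor$. Apply (T2) to the uniform measure on the sphere, with $\varepsilon^2=CL_1^3/\sqrt N$. For large enough $C$, its conclusion holds for some unit vectors $u_1,\dots,u_m$.

The dataset consists of $b$ copies of each $u_i$ and $b$ copies of each $-u_i$. Thus $n=2mb\le N$ and $PX^{\mathsf T}=X^{\mathsf T}$. (Since $\Delta_q$ is continuous, the copies can afterwards be perturbed into distinct points.)

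View vectors in $\mathbb R^n$ as random variables of a uniform index. For every $v$ with $\|v\|^2=p$, the variable $g=X^{\mathsf T}v$ is symmetric and satisfies
$$\mathbb P(g\in\mathcal I)\ge\mu_p(\mathcal I)-\varepsilon\sqrt{\mu_p(\mathcal I)}\quad\text{for all intervals }\mathcal I. \tag{9}$$
Apply (9) to half-lines and their complements, and integrate the tails up to $\sqrt p$. This gives
$$\mathbb Eg^2\le1+2p\varepsilon,\qquad\mathbb E|g|\ge\sqrt{2/\pi}-2\sqrt p\,\varepsilon. \tag{10}$$

For $1\le j\le k$, define
$$t_j=\sqrt{L_j-20\ln L_j},\qquad\pi_j=L_j^9e^{-L_j/2}=L_j^9/\sqrt{L_{j-1}}.$$
Then $t_1>\dots>t_k$, $\ \frac12\sqrt{L_j}\le t_j\le\sqrt{L_j}$, and $\pi_j\ge\pi_1\ge\varepsilon^2$. The density bound of Section A.1 gives
$$\mu_p\big([t_j+1/t_j,\ t_j+2/t_j]\big)\ge C^{-1}t_j^{-1}e^{-t_j^2/2}\ge4\pi_j.$$
By (9), therefore,
$$\mathbb P(g\ge t_j+1/t_j)\ge2\pi_j. \tag{11}$$

**One feature.** Suppose that $G\in\mathcal G_q$ and $\|P(G-R)P\|\le\lambda$. We may assume $1+\lambda\le L_k$, since $\Psi_q\le L_k$.

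Apply Lemma 1 with $T=b/L_1$, taking for $\mathcal F$ the vectors that are constant on each group of copies. Here $\dim\mathcal F=n/b$ and $\operatorname{tr}PRP=n$. We obtain a centered variable $z$ with at most $q$ values, whose conditional mean given the group is $g+e$. By (10),
$$\mathbb Ez^2+\frac b{L_1}\,\mathbb Ee^2\le(1+\lambda)\Big(1+\frac2{L_1}\Big)\le2L_k. \tag{12}$$
In particular $\mathbb Ee^2\le4L_1^2/\sqrt N$, so
$$\mathbb P\big(|e|>1/(2t_j)\big)\le16L_1^3/\sqrt N\le\pi_j.$$
Conditional Jensen's inequality and (11) give
$$\mathbb E(z-t_j)_+\ge\mathbb E(g+e-t_j)_+\ge\frac{\pi_j}{2t_j}. \tag{13}$$

**Counting levels.** By (13), $z$ has a value above $t_1$. For each $2\le j\le k$, it also has a value in $(t_j,t_{j-1}]$. Otherwise $z^2\ge t_{j-1}(z-t_j)_+$ pointwise, and then
$$\mathbb Ez^2\ge\frac{t_{j-1}\pi_j}{2t_j}\ge\frac14L_j^{17/2}>2L_k,$$
contradicting (12). Thus $z$ has at least $k$ values above $t_k$. The same argument for $-z$ gives $k$ values below $-t_k$.

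If $q=2k$, there are no other values, and $\mathbb Ez^2\ge t_k^2$.

If $q=2k+1$, at most one value $c$ lies in $[-t_k,t_k]$; put $c=0$ if there is none. Then $z(z-c)\ge t_k|z-c|$ pointwise. Since $\mathbb Ez=0$,
$$\mathbb Ez^2\ge t_k\,\mathbb E|z-c|\ge t_k\big(\mathbb E|g-c|-\mathbb E|e|\big)\ge t_k\Big(\sqrt{2/\pi}-\frac1{L_1}\Big).$$
The last step uses (10) and $\mathbb E|g-c|\ge\mathbb E|g|$, which holds by symmetry. In both cases, comparison with (12) proves part (ii). ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Fix $T\ge C_0$. For $N\ge e^T$, let $k$ be the largest index with $L_k\ge T$. Then $L_k<e^T$ and $k=\ln^*N-O_T(1)$. If $T$ is large in terms of $\lambda$, Theorem 1(ii) gives $\Delta_{2k+1}(R)>\lambda$. So more than $2k+1$ levels are necessary.

Conversely, add to the alphabet of Section A.2 a symmetric grid of mesh at most $1/T$ on $[-M_k,M_k]$. The alphabet now has $2k+O_T(1)$ elements, and $\psi(t)\le t^2+T^{-2}$ on that interval. By (8) and Lemma 3,
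$$1+\lambda_q(K)\le\frac{1+9T^{-2}}{1-12/T}\le1+\lambda$$
for large $T$. Smaller $N$ are covered by monotonicity. ∎

**Corollary 2.** Take the data of Theorem 1(ii) with $q=3$ and $N=n/2$, and append their negatives. The matrix $S=\frac12[I,-I]$ satisfies $SP=S$, $\|S\|^2=\frac12$ and $SK_\sigma S^{\mathsf T}=R/4$.

Let $G=\sum_tz_tz_t^{\mathsf T}\in\mathcal S_3$ satisfy $\|P(G-K_\sigma)P\|\le\lambda$. Then $G'=SGS^{\mathsf T}$ satisfies $\|G'-R/4\|\le\lambda/2$.

If $z_t$ has entries in $\{0,\pm a_t\}$, then $Sz_t$ has entries in $\{0,\pm a_t/2,\pm a_t\}$. Rounding it to $\{0,\pm a_t\}$ at most doubles each diagonal second moment. Thus $G'+D\in\mathcal S_3$ for a diagonal $D$ with $0\le D_{ii}\le G'_{ii}\le\frac14+\frac\lambda2$. It follows that $\Delta_3(R)\le4\lambda+1$, and Theorem 1(ii) gives the claim. ∎

### A.5 Proof of Theorem 2

Write $X=[x_1,\dots,x_n]$ and $R=X^{\mathsf T}X$. With probability tending to one, the following hold, with deterministic $o(1)$ terms.

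- **(a)** $\max_{i\ne j}R_{ij}^2\le6\ln n/p$.
- **(b)** $\sup_{j>\ell}\|Q_j(R)-I\|=o(1)$.
- **(c)** $\frac1n\sum_ih(x_i)^2=(1+o(1))\,\mathbb Eh(x)^2$, uniformly over polynomials $h$ of degree at most $\ell$.
- **(d)** The empirical and true probabilities of half-spaces differ by $o(1)$, uniformly.

Property (a) follows from $\mathbb P(|R_{12}|>t)\le2e^{-pt^2/2}$, and (d) follows from (T2). For (c), apply (T3) to an orthonormal basis of these polynomials on the sphere. It has $D=O(p^\ell)$ elements, and their squares sum to $D$ by rotation invariance.

For (b), use (T4) when $j<2\ell+3$. For the remaining $j$, recall that $1/\mathbb EQ_j(R_{12})^2$ is the dimension of the spherical harmonics of degree $j$. This dimension is at least $\binom{p+j-2}j$, so
$$\sum_{j\ge2\ell+3}\mathbb E\|Q_j(R)-I\|_{\rm F}^2=O(n^2p^{-2\ell-3})\to0.$$

**Part (i).** Fix $f\in\mathcal A_\ell$ and put $c=\mathbb Ef(\xi)$. Such an $f$ is constructed in part (iii). Hermite expansion gives
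$$K_\sigma=a_0\mathbf 1\mathbf 1^{\mathsf T}+a_1R+(1-a_1)K_2,\qquad0\le a_1\le1,$$
where $K_2$ is a convex combination of entrywise powers of $R$ with exponents at least two. For each $K\in\{R,K_2\}$, we construct $G\in\mathcal S_3$ with
$$\big\|G-c^2\mathbf 1\mathbf 1^{\mathsf T}-K-(J(f)-1)I\big\|\to0. \tag{14}$$
Part (i) then follows by taking the convex combination and letting $f$ run sufficiently slowly through a minimizing sequence for (3).

For $K_2$, draw $g\sim\mathcal N(0,K_2)$ and round $f(g)$ to $\{0,\pm\|f\|_\infty\}$. The diagonal second moments equal $J(f)+c^2$. The Hermite coefficients of $f$ vanish in degrees $2,\dots,\ell$, so the off-diagonal second moments are
$$c^2+(K_2)_{ij}+O\big(|(K_2)_{ij}|^{\ell+1}\big).$$
By (a), the remainder has operator norm $O(n(\ln n/p)^{\ell+1})\to0$.

For $R$, choose a polynomial $h_p$ of degree at most $\ell$ so that $f_p=f+h_p\mathbf 1_{[-1,1]}$ satisfies
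$$\int(f_p(t)-c-t)\,t^j\,d\mu_p(t)=0,\qquad0\le j\le\ell.$$
This is a linear system for the coefficients of $h_p$. Its matrix tends to a positive definite limit, and its right side tends to zero by dominated convergence. Hence $\|f_p-f\|_\infty\to0$.

Draw $w$ uniformly on the sphere of radius $\sqrt p$, and round $f_p(X^{\mathsf T}w)$ to $\{0,\pm\|f_p\|_\infty\}$. The diagonal second moments are equal and tend to $J(f)+c^2$. By the Funk–Hecke formula, the off-diagonal ones are those of
$$c^2\mathbf 1\mathbf 1^{\mathsf T}+R+\sum_{j>\ell}b_jQ_j(R),\qquad b_j\ge0,\quad\sum_jb_j\le\|f_p\|_\infty^2.$$
Now (b) gives (14).

**Part (ii).** The upper bound follows from part (i). If the lower bound failed, there would be a number $\lambda<\Lambda_\ell$ and a sequence of datasets satisfying (c) and (d), each admitting $G\in\mathcal S_3$ with $\|P(G-R)P\|\le\lambda$.

Let $\mathcal F$ consist of the evaluations of polynomials of degree at most $\ell$. Apply Lemma 1 with $T=\sqrt{n/\dim\mathcal F}\to\infty$, and put $g=X^{\mathsf T}v$.

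By (c) and polarization, the empirical moments of $g$ up to order $2\ell$ converge to those of $\xi$, uniformly in $v$. In particular $\operatorname{tr}PRP/n\to1$ and $\|Pg\|_n\to1$. The lemma thus gives $\|z\|_n^2\le1+\lambda+o(1)$ and $\|e\|_n\to0$. For $0\le j\le\ell$ we have $g^j\in\mathcal F$, and therefore
$$\tfrac1nz^{\mathsf T}g^j=\tfrac1n(Pg+e)^{\mathsf T}g^j\to\mathbb E\xi^{j+1}.$$

By (d) and tightness, the empirical law of $(g_i,z_i)$ converges along a subsequence to the law of a pair $(\xi,Y)$ with $\mathbb EY^2\le1+\lambda$. Convergence of the $2\ell$-th moment makes $g^{2\ell}$ uniformly integrable. By Cauchy–Schwarz, so is $zg^j$ for $j\le\ell$. Hence
$$\mathbb E[Y\xi^j]=\mathbb E\xi^{j+1},\qquad0\le j\le\ell.$$
In particular, $Y$ is centered and nonconstant.

Each $z$ is centered and supported on three equally spaced points. The spacings are bounded along the subsequence, because otherwise tightness would force $Y$ to be constant. Passing to a further subsequence, we get $Y+c\in\{0,\pm a\}$ for some $a$ and $c$. The function $f(t)=\mathbb E[Y+c\mid\xi=t]$ then belongs to $\mathcal A_\ell$, and
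$$J(f)\le a\,\mathbb E|Y+c|-c^2=\mathbb EY^2\le1+\lambda.$$
This contradicts $\lambda<\Lambda_\ell$.

**Part (iii), small $\ell$.** Let $f\in\mathcal A_1$, and let $z$ be the rounding of $f(\xi)$ to $\{0,\pm\|f\|_\infty\}$. Then $\operatorname{Cov}(z,\xi)=1$ and $\operatorname{Var}z=J(f)$. The best affine predictor of $\xi$ from $z$ takes at most three values and has mean squared error $1-1/J(f)$. Thus $J(f)\ge1/(1-D_3)$.

The optimal three-level quantizer of $\xi$ is unique, hence odd (Kieffer, 1983). Its thresholds are approximately $\pm0.612$, and $D_3\approx0.1902$ (Max, 1960). Divided by $1-D_3$, it belongs to $\mathcal A_2$ and attains equality.

**Part (iii), upper bound.** We prove a restricted-range inequality in the spirit of Mhaskar and Saff (1985). Let $F=he^{-t^2/2}$ with $\deg h\le\ell$, and take norms with respect to Lebesgue measure.

The function $F$ is a combination of the first $\ell+1$ eigenfunctions of $-d^2/dt^2+t^2$. Hence $\|F'\|_2^2+\|tF\|_2^2\le(2\ell+1)\|F\|_2^2$. Applying this successively to $F,tF,t^2F,\dots$ gives
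$$\|t^jF\|_2\le(2\ell+2j)^{j/2}\|F\|_2.$$
The inequalities $\|F\|_\infty^2\le\|F\|_2\|F'\|_2$ and $\|F\|_2^2\le\|F\|_1\|F\|_\infty$ give $\|F\|_2\le(2\ell+1)^{1/4}\|F\|_1$.

Take $j=\lceil\ell^{2/3}\rceil+1$ and $B=\sqrt{2\ell+4j}$. By Cauchy–Schwarz,
$$\int_{|t|>B}|tF|\le\delta_\ell\|F\|_1,\qquad\delta_\ell=\sqrt2\,B^{3/2}(2\ell+1)^{1/4}\Big(\frac{\ell+j}{\ell+2j}\Big)^{j/2}\to0.$$
So the functional $h\mapsto\mathbb E[\xi h(\xi)\mathbf 1_{|\xi|>B}]$ has norm at most $\delta_\ell$ on these polynomials, for the Gaussian $L^1$ norm. By Hahn–Banach, it is represented by a function $u$ with $\|u\|_\infty\le\delta_\ell$. Then $f(t)=t\mathbf 1_{|t|\le B}+u(t)$ belongs to $\mathcal A_\ell$, and
$$J(f)\le(B+\delta_\ell)\big(\sqrt{2/\pi}+\delta_\ell\big)=(2+o(1))\sqrt{\ell/\pi}.$$

**Part (iii), lower bound.** Let $f\in\mathcal A_\ell$ and $a=\|f\|_\infty$. We may assume $J(f)\le2\sqrt\ell$. The odd part $f_o$ of $f$ satisfies $|f_o|\le a$ and $\mathbb Ef_o^2\le\operatorname{Var}f\le J(f)$. Moreover, $\mathbb E[f_oh]=\mathbb E[\xi h]$ for every polynomial $h$ of degree at most $\ell$.

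We first bound $a$. Let $H_j$ be the orthonormal Hermite polynomials, $m=\lfloor\ell/2\rfloor$ and $s=\lfloor\sqrt m\rfloor$. Take $h=(H_{m-s}+\dots+H_m)^2$. The recurrence $tH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$ gives
$$a\ge\frac{\mathbb E[\xi h]}{\mathbb Eh}\ge\frac{2s\sqrt{m-s}}{s+1}=(1-o(1))\sqrt{2\ell}. \tag{15}$$

We next bound $\mathbb E|f_o|$. Fix $\chi(t)=\tanh(t/\varepsilon)$. Its Hermite tail beyond degree $\ell$ has squared norm at most $\mathbb E\chi'^2/\ell$. The Hermite expansion of $f_o-\xi$ starts beyond degree $\ell$, and its norm is $O(\ell^{1/4})$. Hence
$$\mathbb E|f_o|\ge\mathbb E[f_o\chi]\ge\mathbb E[\xi\chi]-O_\varepsilon(\ell^{-1/4}).$$
Letting $\ell\to\infty$ and then $\varepsilon\to0$ gives
$$\mathbb E|f_o|\ge\sqrt{2/\pi}-o(1). \tag{16}$$

Finally, let $z$ be the rounding of $f(\xi)$ to $\{0,\pm a\}$, and let $b$ be a level nearest to $\mathbb Ez$. By Chebyshev's inequality and (15), $\mathbb P(z\ne b)\le4J(f)/a^2=o(1)$. By Cauchy–Schwarz, $(\mathbb E[z-b])^2\le\mathbb P(z\ne b)\,\mathbb E(z-b)^2$. Since also $(z-b)^2\ge a|z-b|$,
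$$J(f)=\operatorname{Var}z\ge(1-o(1))\,a\,\mathbb E|z-b|.$$
Jensen's inequality and the symmetry of $\xi$ give $\mathbb E|z-b|\ge\mathbb E|f-b|\ge\mathbb E|f_o|$. With (15) and (16), we obtain $J(f)\ge(2-o(1))\sqrt{\ell/\pi}$, uniformly in $f$. ∎
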